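# The Price of Stagewise Safety in Linear Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the safe linear bandit problem of Khezeli and Bitar, the arms form an ellipsoid in $\mathbb R^d$. At each stage, the expected reward may fall more than $\varepsilon$ below a baseline level only with probability $\delta$. We show that, up to logarithmic factors, the minimax regret over $T$ stages is
$$\min\Big\{T,\ d\sqrt T+\min\big\{\tau,\sqrt{d\tau/\delta}\big\}\Big\},\qquad \tau=\min\{T,\varepsilon^{-2}\}.$$
Safety therefore adds at most $\tilde O(1/\varepsilon^2)$ to the unconstrained rate, whatever the dimension. Earlier guarantees are vacuous until $T$ exceeds $d^2/\varepsilon^2$. The rate is attained by searching random sections of growing dimension, using the reward gained in each section as the exploration budget for the next. For an arbitrary convex set of arms and a small budget, we show that the price of safety is governed by the dimension $k$ of the normal cone at the baseline. It grows at least linearly and at most quadratically in $k$, and both extremes occur.

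## 1 Introduction

We study how much regret a learner must incur in order to be safe at every stage of a linear stochastic bandit. The framework is that of Khezeli and Bitar (2020). The learner knows a baseline arm whose expected reward is at least $b_0$. Each arm it plays must, with probability $1-\delta$, have an expected reward of at least $b=b_0-\varepsilon$. Khezeli and Bitar proved that regret of order $\sqrt T\log T$ remains possible for every fixed *exploration budget* $\varepsilon>0$.

Their motivating example is a clinical trial that optimizes a mixture of $d$ treatments while giving no patient a mixture appreciably worse than the standard of care. In such a trial $\varepsilon$ is small, and feasibility depends on how $\varepsilon$ and $d$ interact. The natural calculation is discouraging. Learning a $d$-dimensional parameter to constant accuracy takes about $d^2$ observations. Safety forces the experiments to be shrunk toward the baseline by a factor $\varepsilon$, which raises this number to $d^2/\varepsilon^2$. We show that on an ellipsoid the correct number is $d^2+1/\varepsilon^2$.

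### 1.1 Contributions

We introduce the *Sectional Exploration and Reinvestment* (SEAR) algorithm and use it to prove three results.

**Ellipsoids.** For every ellipsoid and every position of the baseline, we determine the minimax regret jointly in $T$, $d$, $\varepsilon$ and $\delta$, up to logarithmic factors (Theorem 3). The unconstrained rate $d\sqrt T$ survives whenever $\varepsilon\ge(d^2T)^{-1/4}$. It also survives with no budget at all, provided that $\delta\ge 1/d$.

**Symmetric sets.** The bound $\tilde O(d\sqrt T+1/\varepsilon^2)$ holds on every convex body that is symmetric about the baseline (Theorem 4).

**General convex sets.** Let $k$ be the dimension of the normal cone at the baseline, and let $\Delta$ be the suboptimality of the baseline. For small budgets, the price of safety lies between $\Delta k/\varepsilon^2$ and $\Delta k^2/\varepsilon^2$ when $k\ge2$, and it is $\tilde O(1/\varepsilon^2)$ when $k\le 1$ (Theorem 5). The natural calculation above is thus correct only when the baseline sits at a corner of high codimension.

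All three results exploit the fact that any improvement over the baseline enlarges the budget. Searching a $j$-dimensional section of the arm set with budget $g$ takes about $j^2/g^2$ stages. In an ellipsoid, a random $j$-dimensional section through the baseline contains an improvement of order $j\Delta/d$. With this improvement as the new budget, a section of dimension $2j$ can be searched in about $d^2/\Delta^2$ stages, regardless of $j$. The resulting regret is of order at most $d\sqrt T$. Only the first section, whose dimension is logarithmic, has to be searched on the budget $\varepsilon$.

### 1.2 Related Literature

Without constraints, the minimax regret of linear bandits is $d\sqrt T$ up to logarithmic factors (Dani, Hayes, and Kakade 2008; Rusmevichientong and Tsitsiklis 2010; Abbasi-Yadkori, Pál, and Szepesvári 2011). Conservative bandits (Wu et al. 2016; Kazerouni et al. 2017) constrain only the cumulative reward. A surplus can then be saved and spent on an arbitrarily bad arm, which a stagewise constraint does not allow.

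The closest work is that of Khezeli and Bitar (2020). We borrow their device of mixing an exploratory arm with a well-certified safe arm. Their mixing weight is fixed at order $\varepsilon$, and on the unit ball the bound obtained from their proof is at least of order $d\sqrt T/\varepsilon$. Moradipari, Thrampoulidis, and Alizadeh (2020) treat general convex sets and make the price of safety additive. Their bound on the number of conservative stages is at least of order $d^2/\varepsilon^2$.

A parallel literature, beginning with Amani, Alizadeh, and Thrampoulidis (2019), constrains a linear cost that is distinct from the reward. With a safety gap $\varepsilon$, regret $\tilde O(d\sqrt T/\varepsilon)$ is attained by Pacchiano et al. (2021), Pacchiano, Ghavamzadeh, and Bartlett (2025), and Hutchinson, Turan, and Alizadeh (2024). The first two of these papers also give lower bounds containing a term of order $1/\varepsilon^2$. Hutchinson, Turan, and Alizadeh (2023) relate regret to the sharpness of the constraint set. In the different setting of incentivized exploration, Schiffer and Sellke (2025) amplify a weak initial signal on the ball, and suggest that smoothness is what separates easy arm sets from hard ones. Theorem 5 proves a statement of this kind for stagewise safety.

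Several of our tools are known. Within a section we use phased elimination (Lattimore and Szepesvári 2020; Liu et al. 2024) with volumetric spanners (Hazan and Karnin 2016; Bhaskara, Mahabadi, and Vakilian 2023). Random lines and nested random subspaces have been used in Bayesian optimization (Kirschner et al. 2019; Papenmeier, Nardi, and Poloczek 2022). To our knowledge, their use in removing the dimension from the price of safety is new.

### 1.3 Organization

Sections 2 and 3 fix the notation and the model. Section 4 develops the algorithm, and Section 5 states the results. The proofs are collected in the Appendices.

## 2 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $P_F$ for the orthogonal projection onto a subspace $F$. The letters $C$ and $c$ denote positive universal constants that may change from line to line, and $1/0=\infty$. The symbol $\tilde O$ hides powers of
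$$L=\lceil\log(4dT^2/\delta)\rceil .$$
We often use the inequality
$$a\min\{T,B/a^2\}\le\sqrt{BT}\qquad(a\ge 0,\ B>0).\tag{1}$$

## 3 Problem Formulation

### 3.1 Linear Bandit Model

The set of arms $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior. At stages $t=1,\dots,T$, a possibly randomized policy selects $X_t\in\mathcal X$ on the basis of past observations and receives $Y_t=\langle X_t,\theta^*\rangle+\eta_t$. The horizon $T$ is known. With $X^*$ an optimal arm, the expected regret is
$$R_T(\theta^*)=\mathbb E\sum_{t=1}^T\langle X^*-X_t,\theta^*\rangle .$$

**Assumption 1.** $\langle x-x',\theta^*\rangle\le1$ for all $x,x'\in\mathcal X$.

**Assumption 2.** The $\eta_t$ are independent of each other and of the policy's randomization, and $\mathbb E e^{s\eta_t}\le e^{s^2/2}$ for all $s\in\mathbb R$.

If $\|\theta^*\|\le S$ and the noise is $\sigma_\eta$-sub-Gaussian, as in Khezeli and Bitar (2020), both assumptions hold after dividing the rewards by $\max\{\sigma_\eta,S\operatorname{diam}\mathcal X\}$. All of our lower bounds use standard Gaussian noise.

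### 3.2 Safe Linear Bandit Model

**Assumption 3 (Baseline Arm).** The learner is given $X_0\in\mathcal X$ and $b_0\in\mathbb R$ with $\langle X_0,\theta^*\rangle\ge b_0$.

A parameter is *admissible* if it satisfies Assumptions 1 and 3. Fix $\varepsilon\in[0,1]$ and $\delta\in(0,1/2]$, and put $b=b_0-\varepsilon$ and $\tau=\min\{T,\varepsilon^{-2}\}$.

**Definition 1 (Stagewise Safety).** A policy is *$\delta$-safe* if $\mathbb P(\langle X_t,\theta^*\rangle<b)\le\delta$ for every $t\le T$ and every admissible $\theta^*$. It is *uniformly $\delta$-safe* if $\mathbb P(\langle X_t,\theta^*\rangle<b\text{ for some }t\le T)\le\delta$ for every admissible $\theta^*$.

The first notion is that of Khezeli and Bitar with a constant risk level. The second is stronger, and it implies the cumulative constraint of conservative bandits at level $b$.

The *margin* of an arm is $M(x)=\langle x,\theta^*\rangle-b$, and we call $x$ *safe* if $M(x)\ge0$. Let $M^*=M(X^*)$, and let $\Delta=\Delta(\theta^*)=M^*-M(X_0)$ be the *gap* of the baseline. Margins above 1 are of no further use, so we define
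$$m(x)=\min\{1,M(x)\},\qquad m(\mathcal A)=\max_{x\in\mathcal A}m(x),\qquad m^*=m(\mathcal X).$$
A safe arm incurs regret at most $m^*$, and $m^*\le m(X_0)+\Delta$. Since $M(X_0)\ge0$, for every $\phi\in[0,1]$ we have
$$M(x)-M(X_0)\ge\phi\Delta\quad\Longrightarrow\quad m(x)\ge\phi\,m^*.\tag{2}$$

## 4 A Safe Algorithm That Reinvests Its Gains

A *section* is a compact convex subset of $\mathcal X$ that contains $X_0$. The SEAR algorithm works through a list of sections that ends with $\mathcal X$. It maintains an *anchor* $y$ and a *certificate* $g$, which is a lower bound on the margin of $y$. It explores each section by mixing its arms with the anchor, and it uses the outcome to improve the anchor. All procedures are cut off at stage $T$.

### 4.1 Estimating and Certifying Margins

The procedure $\mathsf{Sample}(x,\omega)$ plays $x$ for $\lceil 2L/\omega^2\rceil$ stages and returns $\widehat M(x)$, the average reward minus $b$. Let $\mathcal E$ be the event that every completed call satisfies $|\widehat M(x)-M(x)|\le\omega$. Given the past, a call fails with probability at most $2e^{-L}$. There are at most $T$ calls, so
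$$\mathbb P(\mathcal E^c)\le \delta/(2T).\tag{3}$$

The procedure $\mathsf{Audit}(y)$ calls $\mathsf{Sample}(y,\omega)$ for $\omega=1,\frac12,\frac14,\dots$ and returns the first $\omega$ for which $\widehat M(y)\ge2\omega$. On $\mathcal E$, this test can pass only if $M(y)\ge\omega$, and it must pass if $M(y)\ge3\omega$. Hence, on $\mathcal E$, the audit of a safe arm $y$ satisfies
$$m(y)/6\le\mathsf{Audit}(y)\le m(y),\qquad\text{duration}\le CL/m(y)^2.\tag{4}$$

### 4.2 Safe Exploration of a Section

We use the following form of the volumetric spanner lemma. A short proof is included for completeness.

**Lemma 1.** Let $\mathcal S$ be a compact set of affine dimension at most $j$, where $j\ge1$, and let $x_0\in\mathcal S$. There are $x_1,\dots,x_{2j}\in\mathcal S$ and an affine map $\lambda$ into $\mathbb R^{2j}$ such that, for all $x\in\mathcal S$,
$$x-x_0=\sum_{l=1}^{2j}\lambda_l(x)(x_l-x_0),\qquad\|\lambda(x)\|\le1 .$$

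Given the anchor $y$ and the dimension bound $j$ of the current section, $\mathsf{Phase}(\mathcal S,\gamma,s)$ does the following.

1. Take $x_0,\dots,x_{2j}\in\mathcal S$ as in Lemma 1, and set $w_l=(1-s)y+sx_l$.
2. Call $\mathsf{Sample}\big(w_l,\ s\gamma/(16\sqrt{2j})\big)$ for $l=0,\dots,2j$.
3. Set $\widehat G(x)=s^{-1}\sum_{l\ge1}\lambda_l(x)\big(\widehat M(w_l)-\widehat M(w_0)\big)$.
4. Return $\{x\in\mathcal S:\widehat G(x)\ge\max_{\mathcal S}\widehat G-\gamma/4\}$.

Here $\gamma$ bounds the spread of rewards over $\mathcal S$. The mixing weight $s$ is chosen so that the certificate covers a loss of that size.

**Algorithm 1: SEAR**

1. **Input:** $b$, $T$, $\delta$, a starting arm $y_0$ (by default $X_0$), and sections $\mathcal A_1,\dots,\mathcal A_n=\mathcal X$ with dimension bounds $j_1,\dots,j_n\ge1$, where $j_n=d$.
2. Set $y=y_0$ and $g=\mathsf{Audit}(y_0)$.
3. **For** rounds $i=1,\dots,n$:
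   - *Safe exploration.* Set $\mathcal S=\mathcal A_i$. For $\gamma=1,\frac12,\dots,g$, replace $\mathcal S$ by $\mathsf{Phase}(\mathcal S,\gamma,g/(2\gamma))$.
   - *Reinvestment* (only if $i<n$). Pick $z\in\mathcal S$. Set $y'=(y+z)/2$ and $g'=\mathsf{Audit}(y')$. If $g'>g$, replace $(y,g)$ by $(y',g')$.
4. *Safe exploitation.* For $\gamma=g/2,g/4,\dots$, replace $\mathcal S$ by $\mathsf{Phase}(\mathcal S,\gamma,1)$.

**Lemma 2 (One Round).** On $\mathcal E$, suppose that round $i$ begins with certificate $g$. The round plays only safe arms and lasts at most $CL^2j_i^2/g^2$ stages. At its end, $\mathcal S$ contains a maximizer of $M$ over $\mathcal A_i$, and every point of $\mathcal S$ is within $g/2$ of the maximum value. If $i<n$, the new certificate is at least $\max\{g,m(\mathcal A_i)/12\}$.

### 4.3 Sections of an Ellipsoid

Let $\mathcal X=\{\bar x+H^{1/2}u:\|u\|\le1\}$ with $H$ positive definite and $d\ge3$. We identify each arm with its coordinate $u$, and write $u_0$ for the baseline. With $\vartheta=H^{1/2}\theta^*$, the margin is $\langle u,\vartheta\rangle$ plus a constant, and $\|\vartheta\|\le1/2$.

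Fix a unit vector $e$ whose span contains $u_0$. Let $r_i=\min\{d-1,2^iL\}$, and let $n\geq1$ be the first index with $r_n=d-1$. Draw a uniformly random $r_i$-dimensional subspace $W_i$ of $e^\perp$, and put $F_i=\operatorname{span}(e)+W_i$. The section $\mathcal A_i$ is the unit ball of $F_i$, so $j_i=r_i+1$. Its best improvement over the baseline is
$$\Delta_i=\|P_{F_i}\vartheta\|-\langle u_0,\vartheta\rangle .$$

**Lemma 3 (Random Sections).** Let $\phi_i=r_i/(8d)$. With probability at least $1-1/T$, for all $i\le n$,
$$\Delta_i\ge\phi_i\Delta\qquad\text{and}\qquad\|P_{F_i}\vartheta\|\,\Delta_i\ge\phi_i\Delta^2/4 .$$

### 4.4 Using the Permitted Risk

When $\delta\tau>d$, a first improvement can be found more cheaply by using the risk that Definition 1 permits. In this case, on an ellipsoid, we precede SEAR by a *trial period* that selects $y_0$.

Split time into blocks of $\lceil2/\delta\rceil$ stages, and mark one uniformly random stage in each block. Unmarked stages play the baseline. Let $e_1,\dots,e_{j_1}$ be an orthonormal basis of $F_1$. For $\omega=1,\frac12,\dots$, use the marked stages to run $\mathsf{Sample}(\pm e_l,\omega/\sqrt{j_1})$ for every $l$, and form
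$$\hat v=\tfrac12\sum_l\big(\widehat M(e_l)-\widehat M(-e_l)\big)e_l .$$
Define $\psi(v)=\sqrt{\|v\|(\|v\|-\langle u_0,v\rangle)}$. After each value of $\omega$, check the following rules in order, and end the trial period if one applies.

- **(A)** If $\psi(\hat v)\ge4\omega$, set $y_0=\hat v/\|\hat v\|$.
- **(B)** If $\|\hat v\|\ge\omega+\omega^2\sqrt T$, set $y_0=u_0$.
- **(C)** If $\omega^2\le1/(\delta\tau)$, set $y_0=u_0$.

Rule (A) detects an improvement. Rules (B) and (C) stop when further trials would cost too much regret or time. In those two cases, the failure of (A) shows that the gap is small.

## 5 Theoretical Results

We begin with two guarantees that hold for any list of sections drawn before the first stage.

**Theorem 1 (Stagewise Safety Guarantee).** SEAR started from $X_0$ is uniformly $\delta$-safe. On an ellipsoid, SEAR preceded by the trial period is $\delta$-safe.

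**Theorem 2 (Regret Under Reinvestment).** Let $y_0$ be safe. Put $m_0=m(y_0)$ and $m_i=\max\{m_{i-1},m(\mathcal A_i)\}$. On $\mathcal E$, the regret accumulated by SEAR is at most
$$Cd\sqrt{LT}+m^*\min\Big\{T,\ CL^2\sum_{i=1}^n\frac{j_i^2}{m_{i-1}^2}\Big\}.$$

The dimension of each section is thus charged against the best margin in the preceding sections. With the single section $\mathcal X$, the bound is $\tilde O(d\sqrt T+d^2/\varepsilon^2)$. With the sections of Section 4.3, it leads to our main result.

**Theorem 3 (Minimax Regret on Ellipsoids).** Let $d\ge3$, let $\mathcal X$ be any ellipsoid, and let $X_0$ be any of its points. Put
$$\Phi=\min\Big\{T,\ d\sqrt T+\min\big\{\tau,\sqrt{d\tau/\delta}\big\}\Big\}.$$

(a) For every $b_0$, there is a $\delta$-safe policy with $R_T(\theta^*)\le CL^4\Phi$ for all admissible $\theta^*$. There is also a uniformly $\delta$-safe policy with $R_T(\theta^*)\le CL^4(d\sqrt T+\tau)$.

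(b) Let $b_0=0$. For every $\delta$-safe policy, there is an admissible $\theta^*$ with $\langle X_0,\theta^*\rangle=0$ and
$$R_T(\theta^*)\ge c\,\Phi/\sqrt{\log(e/\delta)} .$$

Some restriction on $b_0$ is needed in (b), because a large $b_0$ can by itself reveal $\theta^*$.

We outline the proof. By Lemma 3, every term after the first in Theorem 2 is $O((d/m^*)^2)$, so these terms contribute $\tilde O(d\sqrt T)$ by (1). The first term is $\tilde O(1/\varepsilon^2)$. The trial period offers an alternative that takes $\tilde O(d/(\delta\Delta^2))$ stages. For the lower bound, a learner that cannot yet tell $\theta^*$ from $-\theta^*$ must be safe for both. Its reward can then exceed $\varepsilon$ in absolute value only with probability $O(\delta)$, and even then the reward is typically of size $\Delta/\sqrt d$. Each stage therefore yields information of order about $\varepsilon^2+\delta\Delta^2/d$.

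The next statement follows by substitution into Theorem 3.

**Corollary 1 (When Safety Is Free).** On an ellipsoid, a $\delta$-safe policy attains regret $\tilde O(d\sqrt T)$ if $\varepsilon\ge(d^2T)^{-1/4}$ or if $\delta\ge1/d$. For $\varepsilon=0$, the minimax regret is $\min\{T,d\sqrt T+\sqrt{dT/\delta}\}$ up to powers of $L$.

For example, with $\varepsilon=1/d$ the guarantee becomes nontrivial after $\tilde O(d^2)$ stages, as it does without constraints. The bounds reviewed in Section 1.2 require at least of order $d^4$ stages.

Curvature is not needed when the baseline lies well inside the set of arms.

**Theorem 4 (Interior Baselines).** Let $\varepsilon>0$. Suppose that, for some $\beta\in(0,1]$, we have $X_0-\beta(x-X_0)\in\mathcal X$ for all $x\in\mathcal X$. Then there is a uniformly $\delta$-safe policy with
$$R_T(\theta^*)\le CL^3\big(d\sqrt T/\beta+\varepsilon^{-2}\big)$$
for all admissible $\theta^*$. If $\mathcal X$ is symmetric about $X_0$, one may take $\beta=1$.

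Finally, we consider arbitrary $\mathcal X$ and $X_0$. The *normal cone*
$$\mathcal N=\{\theta:\langle x-X_0,\theta\rangle\le0\ \text{for all }x\in\mathcal X\}$$
consists of the parameters for which the baseline is optimal. Let $k$ be the dimension of its span. Then $k=0$ in the interior and $k=1$ at a smooth boundary point. For a polytope, $k$ is the codimension of the smallest face containing $X_0$.

**Theorem 5 (General Convex Sets).** Let $\varepsilon>0$.

(a) For every $\kappa>0$ there is $\varepsilon_0=\varepsilon_0(\mathcal X,X_0,\kappa)>0$ such that, whenever $\varepsilon\le\varepsilon_0$, a uniformly $\delta$-safe policy satisfies
$$R_T(\theta^*)\le CL^2\Big(d\sqrt T+\big(\Delta(\theta^*)+\kappa\big)\frac{(k+1)^2}{\varepsilon^2}\Big)$$
for all admissible $\theta^*$.

(b) Let $k\ge2$. There are $b_0$, $\varepsilon_0>0$, and a finite set $\Theta_0$ of admissible parameters with positive gaps, all depending only on $(\mathcal X,X_0)$, with the following property. If $\varepsilon\le\varepsilon_0$ and $\delta\le\varepsilon^2$, then every $\delta$-safe policy satisfies
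$$R_T(\theta^*)\ge c\,\Delta(\theta^*)\min\{T,k/\varepsilon^2\}$$
for some $\theta^*\in\Theta_0$.

(c) Neither power of $k$ can be improved. At a vertex of a simplex, $k=d$ and a uniformly $\delta$-safe policy has $R_T(\theta^*)\le CL^2(d\sqrt T+\Delta(\theta^*)d/\varepsilon^2)$. At the apex $X_0=0$ of the cone $\{(s,su):s\in[0,1],\ \|u\|\le1\}\subset\mathbb R^d$ with $d\ge2$, again $k=d$. There, if $b_0=0$ and $\delta\le\varepsilon^2$, every $\delta$-safe policy has worst-case regret at least $c\min\{T,d^2/\varepsilon^2\}$.

These results have three limitations. The powers of $L$ are not optimized, so the bounds do not match when $\delta$ is exponentially small. The threshold $\varepsilon_0$ in Theorem 5(a) is not explicit. We also make no claim about running time.

## Appendices

Each stage incurs regret at most 1. In the upper bounds we may therefore discard events of probability $O(1/T)$, such as $\mathcal E^c$, at a constant cost in expected regret.

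### A.1 Proof of Lemma 1

Work in the span of $\mathcal S-x_0$, which has dimension $j'\le j$. The case $j'=0$ is trivial. Choose $q_1,\dots,q_{2j}\in\mathcal S-x_0$, with repetitions allowed, to maximize the determinant of $V=\sum_lq_lq_l^\top$. The maximum is positive.

Let $q_0=x-x_0$ for some $x\in\mathcal S$, and put $W=V+q_0q_0^\top$. By maximality, for $l=0,\dots,2j$,
$$\det W\cdot(1-q_l^\top W^{-1}q_l)=\det(W-q_lq_l^\top)\le\det V .$$
Summing over $l$ gives $(2j+1-j')\det W\le(2j+1)\det V$. Hence $1+q_0^\top V^{-1}q_0=\det W/\det V\le2$.

For $l\geq1$, set $x_l=x_0+q_l$ and $\lambda_l(x)=q_l^\top V^{-1}(x-x_0)$. Then $\sum_l\lambda_l(x)q_l=x-x_0$ and $\|\lambda(x)\|^2=q_0^\top V^{-1}q_0\le1$. ∎

### A.2 Proof of Lemma 2

Consider one call $\mathsf{Phase}(\mathcal S,\gamma,s)$. Since $M(w_l)-M(w_0)=s(M(x_l)-M(x_0))$, Lemma 1 and the Cauchy–Schwarz inequality give, for $x\in\mathcal S$,
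$$\big|\widehat G(x)-(M(x)-M(x_0))\big|\le\frac{\sqrt{2j}}{s}\cdot\frac{2s\gamma}{16\sqrt{2j}}=\frac\gamma8 .$$
The call therefore retains every maximizer of $M$ over $\mathcal S$, and every retained point is within $\gamma/2$ of the maximum value. It lasts at most $CLj^2/(s\gamma)^2$ stages.

By induction, starting from Assumption 1, the following holds before the phase with parameter $\gamma$:
$$\mathcal S\text{ contains a maximizer of }M\text{ over }\mathcal A_i,\qquad\min_{\mathcal S}M\ge\max_{\mathcal A_i}M-\gamma .\tag{5}$$
After the last phase of the round, (5) holds with $\gamma=g/2$. This proves the claim about $\mathcal S$.

Since $X_0\in\mathcal A_i$, we have $\max_{\mathcal A_i}M\ge0$. By (4), $M(y)\ge g$. With $s=g/(2\gamma)\le1/2$, it follows that
$$M(w_l)\ge(1-s)g-s\gamma\ge0 .$$
So every arm played in these phases is safe.

Each phase has $s\gamma=g/2$ and lasts at most $CLj_i^2/g^2$ stages. The certificate came from a completed call of length at least $1/g^2$, so $g\ge T^{-1/2}$. The number of phases is thus $1+\log_2(1/g)\le CL$.

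In the reinvestment step,
$$M(y')\ge\tfrac12\Big(g+\max_{\mathcal A_i}M-\tfrac g2\Big)=\tfrac g4+\tfrac12\max_{\mathcal A_i}M .$$
Hence $y'$ is safe and $m(y')\ge\max\{g/4,m(\mathcal A_i)/2\}$. By (4), its audit lasts at most $CL/g^2$ stages and returns $g'\ge m(\mathcal A_i)/12$. ∎

### A.3 Proof of Lemma 3

We use Lemma 2.2 of Dasgupta and Gupta (2003). It states that if $W$ is a uniformly random $r$-dimensional subspace of $\mathbb R^p$, with $r<p$, and $w$ is a unit vector, then for $0<a<1$,
$$\mathbb P\big(\|P_Ww\|^2\le ar/p\big)\le\exp\big(\tfrac r2(1-a+\log a)\big).$$
For $a=1/8$ and $r\ge2L$, the right side is at most $e^{-L}$.

Let $w=P_{e^\perp}\vartheta$. A union bound over fewer than $d$ indices shows that, with probability at least $1-1/T$, we have $\|P_{W_i}w\|^2\ge\phi_i\|w\|^2$ for all $i$. The case $i=n$ is automatic.

Fix $i$, and write $\phi=\phi_i$, $v=P_{F_i}\vartheta$ and $\alpha=\langle u_0,\vartheta\rangle$. Since $|\alpha|\le|\langle e,\vartheta\rangle|$,
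$$\|v\|^2\ge\langle e,\vartheta\rangle^2+\phi\|w\|^2\ge\phi\|\vartheta\|^2+(1-\phi)\alpha^2.\tag{6}$$
Concavity of the square root gives $\|v\|\ge\phi\|\vartheta\|+(1-\phi)\alpha$. As $\Delta=\|\vartheta\|-\alpha$, this says that $\Delta_i\ge\phi\Delta$.

If $\alpha\ge0$, then $\|v\|\ge(\|v\|+\alpha)/2$, and (6) yields
$$\|v\|\Delta_i\ge\tfrac12(\|v\|^2-\alpha^2)\ge\tfrac\phi2(\|\vartheta\|^2-\alpha^2)\ge\tfrac\phi2\Delta^2 .$$
If $\alpha<0$, then $\|v\|\Delta_i\ge\|v\|^2\ge\phi\|\vartheta\|^2\ge\phi\Delta^2/4$. ∎

### A.4 Proof of Theorem 1

Suppose that $\mathcal E$ holds and $y_0$ is safe. The first audit plays only $y_0$, and all rounds are safe by Lemma 2. During exploitation, (5) continues to hold with $\mathcal A_n=\mathcal X$. The arms played then have margin at least $M^*-\gamma\ge g-\gamma>0$. Together with (3), this proves the first claim.

For the second claim, let $v=P_{F_1}\vartheta$. On $\mathcal E$, each estimate in the trial period satisfies $\|\hat v-v\|\le\omega$. Expanding the square shows that
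$$2\psi(v)^2=\big\|v-\|v\|u_0\big\|^2+(1-\|u_0\|^2)\|v\|^2 .$$
Thus $\sqrt2\,\psi$ is the norm of a map whose squared Lipschitz constant is at most $(1+\|u_0\|)^2+1-\|u_0\|^2\le4$. Consequently,
$$|\psi(\hat v)-\psi(v)|\le\sqrt2\,\omega .\tag{7}$$

If rule (A) applies, then (7) gives $\|v\|\Delta_1=\psi(v)^2\ge4\omega^2$. Moreover, $\big\|y_0-v/\|v\|\big\|\le2\omega/\|v\|$. As in the analysis of the greedy arm by Khezeli and Bitar, the loss of $y_0$ within $\mathcal A_1$ is quadratic in this error:
$$\|v\|-\langle y_0,v\rangle=\frac{\|v\|}2\Big\|y_0-\frac v{\|v\|}\Big\|^2\le\frac{2\omega^2}{\|v\|}\le\frac{\Delta_1}2 .$$
Under rule (A) we therefore have
$$M(y_0)\ge M(X_0)+\Delta_1/2.\tag{8}$$

So $y_0$ is safe on $\mathcal E$, whichever rule applies. A stage can then be unsafe only if it is marked or if $\mathcal E$ fails. Each of these events has probability at most $\delta/2$. ∎

### A.5 Proof of Theorem 2

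By (4) and Lemma 2, round $i$ begins with a certificate of at least $m_{i-1}/12$. The first audit and the $n$ rounds together last at most $CL^2\sum_ij_i^2/m_{i-1}^2$ stages. They play only safe arms, so each of these stages incurs regret at most $m^*$.

By (5), the exploitation phase with parameter $\gamma$ incurs regret at most $\gamma\min\{T,CLd^2/\gamma^2\}$. Sum over dyadic $\gamma$, splitting the sum at $\gamma=d\sqrt{L/T}$. The two geometric series total at most $Cd\sqrt{LT}$. ∎

### A.6 Proof of Theorem 3(a)

Use the sections of Section 4.3, and work on the intersection of $\mathcal E$ with the event of Lemma 3. For $i\ge2$, (2) gives $m_{i-1}\ge r_{i-1}m^*/(8d)$. Since $j_i\le3r_{i-1}$,
$$j_i^2/m_{i-1}^2\le(24d/m^*)^2\qquad(i\ge2).$$
Also $n\le CL$ and $j_1\le3L$. By Theorem 2 and (1), the regret of SEAR is at most
$$CL^{3/2}d\sqrt T+D,\qquad\text{where }D=m^*\min\{T,CL^4/m_0^2\}.\tag{9}$$

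**Without the trial period.** Here $m_0\ge\varepsilon$, so $D\le CL^4\tau$. This proves the claim about uniform safety. Since $R_T\le T$ always holds, it also proves the bound $CL^4\Phi$ when $\delta\tau\le d$.

In the rest of the proof we assume $\delta\tau>d$ and use the trial period.

**The regret during the trial period.** Let $v=P_{F_1}\vartheta$. If rule (A) fails at accuracy $\omega$, then (7) gives $\|v\|\Delta_1=\psi(v)^2\le36\omega^2$. Lemma 3, with $\phi_1\ge1/(8d)$, then yields
$$\Delta\le C\sqrt d\,\omega\qquad\text{and}\qquad\|v\|\Delta\le Cd\,\omega^2.\tag{10}$$

Now let $\omega$ be the last accuracy that is attempted. Either $\omega=1$, or all three rules failed at accuracy $2\omega$. In both cases,
$$\Delta\le C\sqrt d\,\omega,\qquad\|v\|\le4\omega+4\omega^2\sqrt T,\qquad1/\omega\le2\sqrt{\delta\tau}.$$
The period contains at most $CL^3/\omega^2$ marked stages, and at most $CL^3/(\delta\omega^2)$ stages in all. An unmarked stage incurs regret $\Delta$, and a marked stage incurs at most $\Delta+2\|v\|$. The total is at most
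$$CL^3\Big(\frac{\sqrt d}{\delta\omega}+\frac1\omega+\sqrt T\Big)\le CL^3\Big(\sqrt{d\tau/\delta}+\sqrt T\Big).$$

**The regret after the trial period.** It remains to bound $D$. If rule (A) ended the period, then (8), Lemma 3 and (2) give $m_0\ge m^*/(16d)$. By (1), $D\le CL^2d\sqrt T$.

Otherwise $y_0=X_0$, so $m_0\ge\varepsilon$ and $m^*\le m_0+\Delta$. By (1),
$$D\le CL^2\sqrt T+\Delta\min\{T,CL^4\tau\}.$$
Since (A) failed, (10) holds at the final accuracy $\omega$.

- Under rule (B), $\|v\|\ge\omega^2\sqrt T$, so $\Delta\le Cd/\sqrt T$.
- Under rule (C), $\Delta\le C\sqrt{d/(\delta\tau)}$.

In every case $D\le CL^4(d\sqrt T+\sqrt{d\tau/\delta})$. Adding (9) to the regret of the trial period gives the bound. Safety follows from Theorem 1. ∎

### A.7 Proof of Theorem 3(b)

We first record a form of Assouad's argument. Let $\mathcal F_t$ be generated by all of the policy's internal randomness and the first $t$ observations.

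**Lemma 4.** Let $v$ be uniform on $\{\pm p^{-1/2}\}^p$. Suppose that $Y_t=a_t+\langle z_t,v\rangle+\eta_t$, where $(a_t,z_t)$ is bounded and $\mathcal F_{t-1}$-measurable and the noise is standard Gaussian. Then $\mu_t=\mathbb E[v\mid\mathcal F_t]$ satisfies
$$\mathbb E\|\mu_t\|^2\le\frac1p\Big(\mathbb E\sum_{s\le t}\|z_s\|^2\Big)^{1/2}.$$

*Proof.* Let $\mathbb P_v$ be the law on $\mathcal F_t$ given $v$, and let $v^{(i)}$ be $v$ with its $i$th sign flipped. The chain rule gives $\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^{(i)}})=\frac2p\mathbb E_v\sum_{s\le t}z_{s,i}^2$. Note that $|\sqrt p\,\mu_{t,i}|\le1$. Conditioning further on the other coordinates of $v$, and then applying Pinsker's and Jensen's inequalities, we obtain
$$p\,\mathbb E\mu_{t,i}^2\le\mathbb E|\sqrt p\,\mu_{t,i}|\le\mathbb E\,\mathrm{TV}(\mathbb P_v,\mathbb P_{v^{(i)}})\le\Big(\frac1p\mathbb E\sum_{s\le t}z_{s,i}^2\Big)^{1/2}.$$
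Average over $i$ and apply Jensen's inequality again. ∎

Choose a subspace of dimension $p=d-2\ge d/3$ that is orthogonal to both $u_0$ and $H^{-1/2}\bar x$. In an orthonormal basis of this subspace, draw $v$ as in Lemma 4. For $\Delta\in(0,1/2]$, let $\theta^*=\Delta H^{-1/2}v$. The arm with coordinate $u$ then has expected reward $\Delta\langle u,v\rangle$. This parameter is admissible, the baseline earns 0, and the optimal arm earns $\Delta$. Write $G_t=\Delta\langle u_t,v\rangle$, where $u_t$ is the coordinate of $X_t$. We bound the regret averaged over $v$ for two choices of $\Delta$.

**The cost of learning.** Take $\Delta=\min\{1/2,\ p/(4\sqrt T)\}$. Lemma 4 gives $\mathbb E\|\mu_{t-1}\|^2\le\Delta\sqrt T/p\le1/4$. Hence $\mathbb EG_t=\Delta\,\mathbb E\langle u_t,\mu_{t-1}\rangle\le\Delta/2$. The average regret is at least
$$T\Delta/2\ge c\min\{T,d\sqrt T\}.\tag{11}$$

**The cost of safety.** Let $\delta'=\delta\log(e/\delta)$, and take $\Delta=\min\{1/2,\sqrt{p/(\delta'\tau)}\}$. Let $\mathbb Q$ be the law under which $v$ has the same distribution but the observations are pure noise. Under $\mathbb Q$, the arms are independent of $v$. Define
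$$Z_t=\sum_{s\le t}G_sY_s,\qquad I_t=\sum_{s\le t}G_s^2,\qquad B_t=\{|Z_s|\le\tfrac14\text{ and }I_s\le\tfrac14\text{ for all }s<t\}.$$

Given $v$, both $B_t$ and $G_t$ are $\mathcal F_{t-1}$-measurable. On $\mathcal F_{t-1}$, the laws under the parameters $\pm\theta^*$ have densities $\exp(\pm Z_{t-1}-I_{t-1}/2)$ with respect to $\mathbb Q$. On $B_t$, both densities are at least $e^{-3/8}>2/3$. The event $\{G_t<-\varepsilon\}$ violates safety under $\theta^*$, and $\{G_t>\varepsilon\}$ violates safety under $-\theta^*$. Since the policy is $\delta$-safe for both,
$$\mathbb Q\big(B_t\cap\{|G_t|>\varepsilon\}\big)\le3\delta .$$

By Hoeffding's inequality, $\mathbb Q(G_t^2>x)\le2e^{-px/(2\Delta^2)}$. With $x_0=(2\Delta^2/p)\log(1/\delta)$, it follows that
$$\mathbb E_{\mathbb Q}[G_t^2\mathbf 1_{B_t}]\le\varepsilon^2+3\delta x_0+\mathbb E_{\mathbb Q}(G_t^2-x_0)_+\le\varepsilon^2+\frac{6\delta'\Delta^2}p\le\frac7\tau .$$

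Consider the stopped sums $\tilde Z=\sum_{s<t}G_sY_s\mathbf 1_{B_s}$ and $\tilde I=\sum_{s<t}G_s^2\mathbf 1_{B_s}$. The first has martingale increments under $\mathbb Q$, so
$$\mathbb E_{\mathbb Q}\tilde Z^2=\mathbb E_{\mathbb Q}\tilde I\le7(t-1)/\tau .$$
If $B_t$ fails, then $|\tilde Z|>1/4$ or $\tilde I>1/4$. By Markov's inequality, $\mathbb Q(B_t^c)\le140(t-1)/\tau$, which is at most $1/4$ when $t\le1+\tau/560$.

By symmetry of $v$, $\mathbb Q(G_t\le0)\ge1/2$. For these $t$, we thus have $\mathbb Q(B_t\cap\{G_t\le0\})\ge1/4$. The density bound then gives $\mathbb P(G_t\le0)\ge1/6$ under the true law. At least $\tau/560$ stages $t\le T$ qualify, and each has expected regret at least $\Delta/6$. The average regret is therefore at least
$$c\,\Delta\tau\ge c\min\{\tau,\sqrt{d\tau/\delta'}\}.\tag{12}$$

The larger of (11) and (12) is at least $c\,\Phi/\sqrt{\log(e/\delta)}$. ∎

### A.8 Proof of Theorem 4

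Apply Lemma 1 to $\mathcal X$ with $x_0=X_0$. For $l\le2d$, put $q_l=\beta(x_l-X_0)$ and $h_l=\langle q_l,\theta^*\rangle$. Then $X_0\pm q_l\in\mathcal X$, and
$$M(x)=M(X_0)+\beta^{-1}\langle\lambda(x),h\rangle\qquad(x\in\mathcal X).\tag{13}$$
In particular, $\|h\|\ge\beta\Delta$. The policy has three steps, which we analyze on $\mathcal E$.

**Step 1: searching line segments.** Let $R=\lceil\log_2(2d)\rceil$. For each level $r=0,\dots,R$, partition $\{1,\dots,2d\}$ into at most $2^r$ groups of size at most $2^{R-r}$. For each group $J$, draw $6L$ independent vectors $\xi$ of uniform signs. Each draw defines the segment with endpoints
$$X_0\pm|J|^{-1}\sum_{l\in J}\xi_lq_l .$$
Starting from $X_0$ and its audit, run a SEAR round with $j=1$, including reinvestment, on each segment in order of level.

At level $r$, some group has $\sum_{l\in J}h_l^2\ge2^{-r}\beta^2\Delta^2$. The fourth moment of a sum with random signs is at most three times its squared variance. By the Paley–Zygmund inequality, each draw therefore satisfies
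$$\Big|\sum_{l\in J}\xi_lh_l\Big|\ge\tfrac12\Big(\sum_{l\in J}h_l^2\Big)^{1/2}$$
with probability at least $3/16$. All $6L$ draws fail with probability at most $e^{-L}$.

Recall that $2^R\le4d$. Outside an event of probability at most $1/T$, each level $r$ thus contains a segment that improves on the baseline by at least $\phi_r\Delta$, where $\phi_r=\beta2^{r/2}/(8d)$. By (2) and Lemma 2, the certificate after level $r$ is at least $\phi_rm^*/12$.

Level 0 and the first audit last at most $CL^3/\varepsilon^2$ stages. Each level $r\ge1$ lasts at most
$$6L\,2^r\cdot\frac{CL^2}{(\phi_{r-1}m^*)^2}\le\frac{CL^3d^2}{(\beta m^*)^2}$$
stages.

**Step 2: estimating from the safe side.** At level $R$ the groups are singletons. Hence, for each $l$, some round produced a point $z=X_0+tq_l$ with $th_l\ge|h_l|-g/2$. Here we may take $g$ to be the final certificate, because certificates never decrease.

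Let $\sigma_l\in\{\pm1\}$ be the sign of $t$, chosen arbitrarily if $t=0$. If $\sigma_lh_l<0$, then $th_l\le0$ and so $|h_l|\le g/2$. Thus $\sigma_lh_l\ge-g/2$ in all cases. With $y$ the final anchor, the arms
$$w_0=\tfrac12(y+X_0),\qquad w_l=\tfrac12(y+X_0+\sigma_lq_l)$$
are therefore safe. They satisfy $h_l=2\sigma_l(M(w_l)-M(w_0))$.

For $\gamma=1,\frac12,\dots$, sample $X_0,w_0,\dots,w_{2d}$ to accuracy $\beta\gamma/(8\sqrt{2d})$. Substituting the estimates into (13) gives an affine function $\widetilde M$ that is within $\gamma$ of $M$ on $\mathcal X$. Stop when $\max_{\mathcal X}\widetilde M\ge3\gamma$, and let $y_0$ maximize $\widetilde M$. Then
$$M(y_0)\ge\max\widetilde M-\gamma\ge\tfrac12(\max\widetilde M+\gamma)\ge M^*/2 .$$
The test passes as soon as $\gamma\le M^*/4$, so this step lasts at most $CLd^2/(\beta m^*)^2$ stages.

**Step 3: finishing.** Run SEAR from $y_0$ with the single section $\mathcal X$. By Theorem 2 and (1), its regret is at most $CLd\sqrt T$.

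On $\mathcal E$, all three steps play only safe arms, so the policy is uniformly $\delta$-safe. By (1), Steps 1 and 2 incur regret at most
$$m^*\min\Big\{T,\ \frac{CL^3}{\varepsilon^2}+\frac{CL^4d^2}{(\beta m^*)^2}\Big\}\le\frac{CL^3}{\varepsilon^2}+\frac{CL^2d\sqrt T}\beta .\qquad∎$$

### A.9 Proof of Theorem 5

Let $E=\operatorname{span}\mathcal N$.

**Part (a).** Draw $Z$ uniformly from $\mathcal X$, and put $F=E+\operatorname{span}(Z-X_0)$. Run SEAR with $\mathcal A_1=\mathcal X\cap(X_0+F)$ and $\mathcal A_2=\mathcal X$, taking $j_1=k+1$. Let $\Delta_1(\theta)=\max_{x\in\mathcal A_1}\langle x-X_0,\theta\rangle$.

We claim that if $\Delta(\theta)>0$, then $\Delta_1(\theta)>0$ almost surely. The point $Z$ is almost surely interior to $\mathcal X$. When the relative interiors of two convex sets meet, the normal cone of their intersection is the sum of their normal cones (Rockafellar 1970, Corollary 23.8.1). Hence $\Delta_1(\theta)=0$ implies $\theta=\nu+w$ with $\nu\in\mathcal N\subset E$ and $w\in F^\perp\subset E^\perp$. It follows that $w=P_{E^\perp}\theta$, which does not depend on $Z$. Moreover $w\ne0$, because $\theta\notin\mathcal N$. But $w\in F^\perp$ requires $\langle w,Z-X_0\rangle=0$, which has probability zero. This proves the claim.

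Define
$$f_\varepsilon(\theta)=\Delta(\theta)\,\mathbb E\Big[\frac{\varepsilon^2}{\max\{\varepsilon,\Delta_1(\theta)\}^2}\Big].$$
The parameters satisfying Assumption 1 form a compact set, on which each $f_\varepsilon$ is continuous. By the claim, $f_\varepsilon$ decreases pointwise to zero as $\varepsilon\downarrow0$. By Dini's theorem, there is $\varepsilon_0>0$ such that $f_\varepsilon\le\kappa/d^2$ on this set for all $\varepsilon\le\varepsilon_0$.

Now apply Theorem 2, using $m^*\le m_0+\Delta$, $m_0\ge\varepsilon$ and $m_1\ge\max\{m_0,\Delta_1\}$. By (1), the part multiplied by $m_0$ is at most $CLd\sqrt T$. The part multiplied by $\Delta$ has expectation at most
$$CL^2\,\frac{\Delta(k+1)^2+d^2f_\varepsilon(\theta^*)}{\varepsilon^2}\le CL^2\,\frac{(\Delta+\kappa)(k+1)^2}{\varepsilon^2}.$$

**Part (b).** Take $\theta_0$ in the relative interior of $\mathcal N$, and set $\ell(x)=\langle X_0-x,\theta_0\rangle$. Some ball of $E$ around $\theta_0$, of radius $\rho>0$, lies in $\mathcal N$. Hence
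$$\ell(x)\ge\rho\,\|P_E(x-X_0)\|\qquad(x\in\mathcal X).\tag{14}$$

Let $E'=E\cap X_0^\perp$, whose dimension $k'$ is at least $k-1$. For $x\in\mathcal X$ with $\ell(x)>0$, put $q(x)=P_{E'}(x-X_0)/\ell(x)$. Let $\mathcal Q$ be the closure of the set of these vectors. By (14), and because $\mathcal X$ has interior, $\mathcal Q$ is compact and spans $E'$.

The theorem of Kiefer and Wolfowitz (1960) provides a finitely supported distribution $\pi$ on $\mathcal Q$ with the following properties. The matrix $V=\sum_z\pi(z)zz^\top$ is invertible on $E'$, and $q^\top V^{-1}q\le k'$ for all $q\in\mathcal Q$, with equality on the support of $\pi$. For $z$ in that support, define
$$\nu_z=V^{-1}z/k',\qquad\theta_z=\theta_0+2\nu_z,$$
and let $\Theta_0$ be the set of these $\theta_z$. Scaling $\theta_0$ scales every $\theta_z$ by the same factor, so we may assume that $\theta_0$ and all the $\theta_z$ satisfy Assumption 1. Since $\nu_z\perp X_0$, they share the baseline reward $b_0=\langle X_0,\theta_0\rangle$.

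When $\ell(x)>0$, we have
$$\langle x-X_0,\theta_z\rangle=\ell(x)\big(2\langle q(x),\nu_z\rangle-1\big).$$
Because $\langle z,\nu_z\rangle=1$ and $q(x)$ can be taken arbitrarily close to $z$, the gap $\Delta(\theta_z)$ is positive. By the Cauchy–Schwarz inequality, $\langle q,\nu_z\rangle\le1$ on $\mathcal Q$. Also, $\sum_z\pi(z)\langle q,\nu_z\rangle^2=q^\top V^{-1}q/k'^2\le1/k'$. Therefore
$$\langle x-X_0,\theta_z\rangle\le\ell(x),\qquad\sum_z\pi(z)\langle x,\nu_z\rangle^2\le\ell(x)^2/k'.\tag{15}$$
By (14), both inequalities also hold when $\ell(x)=0$.

Let $\varepsilon_0=\min\{1/8,\ \min_z\Delta(\theta_z)/2\}$ and $N=\min\{T,\lfloor k'/(32\varepsilon^2)\rfloor\}$. Safety under $\theta_0$ gives $\mathbb P_{\theta_0}(\ell(X_t)>\varepsilon)\le\delta$. Since $0\le\ell\le1$, it follows that $\mathbb E_{\theta_0}\ell(X_t)^2\le\varepsilon^2+\delta\le2\varepsilon^2$. By (15), the laws of the first $N$ stages satisfy
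$$\sum_z\pi(z)\,\mathrm{KL}(\mathbb P_{\theta_0}\,\|\,\mathbb P_{\theta_z})\le4N\varepsilon^2/k'\le1/8 .$$

By Pinsker's inequality, some $z$ has $\mathrm{TV}(\mathbb P_{\theta_0},\mathbb P_{\theta_z})\le1/4$. Under this $\theta_z$, each stage $t\le N$ has $\ell(X_t)\le\varepsilon$ with probability at least $1/2$. On that event, (15) shows that the regret of the stage is at least $\Delta(\theta_z)-\varepsilon\ge\Delta(\theta_z)/2$. Hence $R_T(\theta_z)\ge N\Delta(\theta_z)/4$. Finally, $N\ge c\min\{T,k/\varepsilon^2\}$.

**Part (c), the simplex.** Run SEAR on the $d$ edges at $X_0$, followed by $\mathcal X$. One of these edges contains an optimal arm, so $m_d=m^*$. The sum in Theorem 2 is then at most $d/m_0^2+(d/m^*)^2$. The bound follows from (1), $m^*\le m_0+\Delta$ and $m_0\ge\varepsilon$.

**Part (c), the cone.** Draw $v$ as in Lemma 4 with $p=d-1$, and let $\theta^*=(-\frac14,\frac12v)$. The arm $X_t=(s_t,s_tu_t)$ has expected reward
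$$G_t=\tfrac{s_t}2\big(\langle u_t,v\rangle-\tfrac12\big)\in[-\tfrac34,\tfrac14].$$
Thus $\theta^*$ is admissible and its optimal reward is $1/4$.

Let $\sigma$ be the first $t$ with $\|\mu_t\|>1/8$. On the event $\{t\le\sigma\}\in\mathcal F_{t-1}$, Markov's inequality applied to $1+\langle u_t,v\rangle$ gives
$$\mathbb P\big(\langle u_t,v\rangle\le\tfrac14\ \big|\ \mathcal F_{t-1}\big)\ge\tfrac1{10}.\tag{16}$$
When $\langle u_t,v\rangle\le1/4$, we have $G_t\le-s_t/8$. Safety therefore forces $\mathbb P(t\le\sigma,\ s_t>8\varepsilon)\le10\delta$, and so
$$\mathbb E[s_t^2\mathbf 1_{\{t\le\sigma\}}]\le64\varepsilon^2+10\delta\le74\varepsilon^2 .$$

Apply Lemma 4, with $z_t=s_tu_t/2$, to the policy modified to play the apex after time $\sigma$. The posterior mean under this policy is $\mu_{t\wedge\sigma}$, so $\mathbb E\|\mu_{t\wedge\sigma}\|^2\le5\varepsilon\sqrt t/p$. By Markov's inequality, $\mathbb P(\sigma\le t)\le320\,\varepsilon\sqrt t/p$.

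For $t\le1+(p/(640\varepsilon))^2$, we thus have $\mathbb P(t\le\sigma)\ge1/2$. By (16), $\mathbb P(G_t\le0)\ge1/20$, so each such stage has expected regret at least $1/80$. Summing over these stages gives the lower bound $c\min\{T,d^2/\varepsilon^2\}$. ∎
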